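\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\ \rule{1.5ex}{1.5ex}\par\medskip}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\Xcal{\mathcal{X}}
\def\Lcal{\mathcal{L}}
\def\Ical{\mathcal{I}}
\def\Ccal{\mathcal{C}}
\def\PP{\mathbf{P}}
\def\Gram{\tilde{\mathcal{K}}}
\def\Obar{\overline{\Omega}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Characterization of Kernels for Measures\\ Defined on the Spectrum of their Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two clouds of points in a space endowed with a kernel $\kappa$ can be
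compared by applying a function $\varphi$ to the positive eigenvalues of the
centered Gram matrix of their mixture. Cuturi asked which functions yield
positive definite kernels, and gave a sufficient condition. We determine all
the functions that do so for every $\kappa$. With no regularity assumption,
they are exactly the mixtures of the products
$e^{-\gamma\tr A}\prod_k\det(I+\alpha_kA)^{-1/2}$, and the mixing measure is
unique. We also describe the negative definite functions, and show that a
function which is valid in dimension $n$ lies uniformly within
$2\varphi(0)/(en)$ of such a mixture, the order $1/n$ being optimal. We then
prove that a single kernel on the plane is a complete test: a continuous
function which is valid for $\kappa(x,y)=e^{x^\top y}$ on $\RR^2$ is valid for
every kernel on every space. For products over the eigenvalues, taken at all
scales, one Gaussian kernel on the unit square is already a complete test.
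\end{abstract}

\section{Introduction}
Images, documents and other structured objects are often summarized by
weighted clouds of components. Kernel methods can handle such data once a
positive definite (p.d.) kernel between probability measures is available, and
it is desirable that this kernel reflect a given kernel $\kappa$ between the
components.

One way to achieve this, which goes back to~\cite{KJ03}, is to map the
components to the feature space of $\kappa$ and to work with second moments
there. It was shown in~\cite{CFV05} that $\det(I+\Sigma/\eta)^{-1/2}$ is a
p.d.\ kernel, where $\Sigma$ is the variance of the mixture of the two measures
and $\eta>0$. This quantity can be computed for any $\kappa$, because $\Sigma$
has the same positive eigenvalues as a centered Gram matrix.

Cuturi~\cite{Cut09} then raised the problem of characterizing the functions
$\varphi$ of a matrix which \textit{(i)} give a positive or negative definite
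(n.d.) kernel when applied to $\Sigma$, \textit{(ii)} depend only on the
eigenvalues, and \textit{(iii)} ignore null eigenvalues. He proved that Laplace
transforms of nonnegative spectral functions satisfy \textit{(i)} and
\textit{(ii)}~\cite[Proposition 3]{Cut09}, and derived a series $\psi_M$ which
satisfies \textit{(iii)} as well~\cite[Proposition 7]{Cut09}. No converse was
given.

We solve this problem. By Theorem~\ref{thm:main}, the functions satisfying
\textit{(ii)} and \textit{(iii)} which give a p.d.\ kernel for every $\kappa$
are the mixtures of
\begin{equation}\label{eq:intro}
A\mapsto e^{-\gamma\tr A}\prod_{k\geq1}\det(I+\alpha_kA)^{-1/2},\qquad
\gamma,\alpha_k\geq0,\quad\sum_k\alpha_k<\infty,
\end{equation}
and of the indicator of $A=0$. Not even measurability is assumed. It is also
enough for $\varphi$ to be defined on matrices of small trace, which matters
since $\psi_M$ is only defined near the origin. For Dirac masses the variance
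has rank at most one, and these mixtures reduce to the completely monotone
functions of Schoenberg's theorem~\cite{Sch38}.

One may object that validity for every $\kappa$ is more than applications
need, since the components often live in a space of low dimension. Our second
main result, Theorem~\ref{thm:exp}, shows that the whole obstruction is already
present in the plane: a continuous function that is valid for the one kernel
$e^{x^\top y}$ on $\RR^2$ is a mixture of the functions~\eqref{eq:intro}.
Theorem~\ref{thm:smooth} is a counterpart for products over the eigenvalues and
any nondegenerate smooth planar kernel, such as the Gaussian kernel between
pixels used in the experiments of~\cite{Cut09}.

Two lines of earlier work are close to ours. First, products such
as~\eqref{eq:intro} are known as the transforms of the ergodic invariant
measures on infinite matrices. We refer to Pickrell~\cite{Pic91} and Olshanski
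and Vershik~\cite[Theorem 2.9, Remark 2.11]{OV96} for Hermitian matrices, and
to~\cite{Kal88,Bou07} for real ones. Once the converse results of
Section~\ref{sec:laplace} are established, Theorem~\ref{thm:main} could be
deduced from that classification. We prove instead a finite-dimensional
estimate, in the spirit of~\cite{DF87}, which is uniform over matrices of all
ranks and has the optimal order. Second, Gindikin's theorem~\cite{Gin75}
determines the powers of the determinant that are Laplace transforms of
positive measures. It was applied to kernels between matrices by
Sra~\cite{Sra16} and to determinantal polynomials by Scott and
Sokal~\cite{SS14}. Both the ergodic classification and Gindikin's theorem
start from positivity on full-dimensional sets of matrices. A fixed kernel
such as $e^{x^\top y}$ gives access to far less: $N$ points span $N$ dimensions
of the feature space but carry only $N$ weights. Overcoming this is the main
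difficulty in Theorems~\ref{thm:smooth} and~\ref{thm:exp}.

Section~\ref{sec:semigroup} sets up the framework, and
Section~\ref{sec:laplace} characterizes the p.d.\ functions in a fixed
dimension. Condition \textit{(iii)} is treated in Section~\ref{sec:null} and
planar kernels in Section~\ref{sec:plane}. We close in
Section~\ref{sec:explicit} with the consequences for explicit kernels between
clouds of points.

\section{Semigroup Functions of the Variance}\label{sec:semigroup}
Let $\PP_n$ be the cone of real positive semidefinite $n\times n$ matrices and
$\PP_n^+$ its interior, with $\langle S,A\rangle=\tr SA$. For $0<r\leq\infty$,
we denote by $\PP_n(r)$ and $\PP_n^+(r)$ their subsets on which $\tr A<r$. A
function on one of these sets is \emph{spectral} if it depends only on the
eigenvalues.

A \emph{Gram function} is a real function of the positive eigenvalues, counted
with multiplicity, of a positive semidefinite operator of finite rank. This
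expresses conditions \textit{(ii)} and \textit{(iii)}. We call it continuous if
it is continuous on each $\PP_n$. Scalars are viewed as $1\times1$ matrices,
and $\oplus$ is the direct sum.

Let $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a p.d.\ kernel on a set
$\Xcal$, where $\Phi$ takes values in a real Hilbert space. A \emph{cloud} is a
finitely supported probability measure $\mu=\sum_ia_i\delta_{x_i}$ on $\Xcal$.
Its mean and variance are
$$
m(\mu)=\sum_ia_i\Phi(x_i),\qquad
\Sigma(\mu)=\sum_ia_i\Phi(x_i)\Phi(x_i)^\top-m(\mu)m(\mu)^\top .
$$

\begin{definition}
A Gram function $\varphi$ is p.d.\ (resp.\ n.d.) \emph{over} $\kappa$ if
$(\mu,\mu')\mapsto\varphi\bigl(\Sigma(\frac{\mu+\mu'}2)\bigr)$ is a p.d.\
(resp.\ n.d.) kernel on clouds. It is \emph{dimension-free} if it is p.d.\ over
every $\kappa$.
\end{definition}

As usual, a symmetric kernel $K$ is p.d.\ if $\sum c_ic_jK(x_i,x_j)\geq0$ for
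all finite families, and n.d.\ if this sum is nonpositive whenever
$\sum c_i=0$. If $\mu,\mu'$ have means $m,m'$ and variances $A,A'$, the kernel
of the definition equals
\begin{equation}\label{eq:K}
K_\varphi\bigl((m,A),(m',A')\bigr)
=\varphi\Bigl(\frac{A+A'}2+\frac{(m-m')(m-m')^\top}4\Bigr).
\end{equation}
Set $T_n(r)=\{(m,A)\in\RR^n\times\PP_n:\|m\|^2+\tr A<r\}$.

\begin{lemma}\label{lem:moments}
For the dot-product kernel on the ball $\{x\in\RR^n:\|x\|^2<r\}$, the pairs
$(m(\mu),\Sigma(\mu))$ are exactly the elements of $T_n(r)$.
\end{lemma}
\begin{proof}
One inclusion holds because $\|m\|^2+\tr\Sigma$ is the average of $\|x\|^2$.
Conversely, let $(m,A)\in T_n(r)$ and $a=\tr A$. If $a=0$, take $\delta_m$.
Otherwise write $A=a\sum p_iu_iu_i^\top$, with unit vectors $u_i$ and
probabilities $p_i$. The equation $t^2+2t\,m^\top u_i=a$ has roots
$t_-<0<t_+$, and the centered law on these roots has variance $-t_-t_+=a$. Its
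image under $t\mapsto m+tu_i$ lies on the sphere $\|x\|^2=\|m\|^2+a$. The
mixture of these images with weights $p_i$ has mean $m$ and variance $A$.
\end{proof}

Finitely many clouds span a finite-dimensional part of the feature space.
Hence $\varphi$ is dimension-free if and only if $K_\varphi$ is p.d.\ on
$T_n(\infty)$ for all $n$.

We write $\Lcal\rho(A)=\int e^{-\langle S,A\rangle}d\rho(S)$, and we call a
function $h$ on a convex set \emph{midpoint p.d.}\ if $h(\frac{x+y}2)$ is a
p.d.\ kernel. We shall use the following classical facts.
\begin{itemize}
\item[(F1)] A continuous midpoint p.d.\ function on a nonempty open convex
subset of a Euclidean space is the Laplace transform of a unique positive
measure on that space (\cite{Dev55}, \cite[Theorem 18.8]{Glo03}). In particular
it is real analytic.
\item[(F2)] A finite endpoint of the interval of convergence of the Laplace
transform of a positive measure on $\RR$ is a singular point of that
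transform~\cite[Chapter II, Theorem 5b]{Wid41}.
\item[(F3)] A bounded midpoint p.d.\ function $F$ on $[0,\infty)^N$ is a
mixture of semicharacters with values in $[0,1]$~\cite[Theorem 4.2.8 and
Section 4.4]{BCR84}. Consequently $0\leq F\leq F(0)$, and both $F(\cdot+a)$ and
$F-F(\cdot+a)$ are midpoint p.d.\ for $a\in[0,\infty)^N$. If $N=1$, then $F$
agrees on $(0,\infty)$ with the Laplace transform of a finite positive measure
on $[0,\infty)$.
\item[(F4)] A symmetric kernel $K$ is n.d.\ if and only if $e^{-sK}$ is p.d.\
for all $s>0$~\cite[Theorem 3.2.2]{BCR84}.
\end{itemize}

\section{Laplace Representations in a Fixed Dimension}\label{sec:laplace}
We first show that the construction of~\cite[Proposition 3]{Cut09} becomes
exhaustive when densities are replaced by measures. The freedom to move the
means in~\eqref{eq:K} supplies both the regularity of $\varphi$ and the
location of the measure.

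\begin{proposition}\label{prop:open}
Let $\varphi:\PP_n^+(r)\to\RR$ be any function. The kernel $K_\varphi$ is p.d.\
on $\{(m,A)\in T_n(r):A\in\PP_n^+\}$ if and only if $\varphi=\Lcal\rho$ for a
positive measure $\rho$ on $\PP_n$. This measure is unique, and it is invariant
under orthogonal conjugation if $\varphi$ is spectral.
\end{proposition}
\begin{proof}
Sufficiency is proved as in~\cite{Cut09}: for $S\in\PP_n$, the function
$e^{-\langle S,\cdot\rangle}$ yields the p.d.\ kernel
$e^{-\langle S,A\rangle/2}e^{-\langle S,A'\rangle/2}e^{-(m-m')^\top S(m-m')/4}$.

Conversely, taking all means equal to zero shows that $\varphi$ is midpoint
p.d. It is therefore nonnegative and, by the Cauchy--Schwarz inequality,
midpoint convex. Fix $v$ with $\|v\|^2<r$. Giving the coefficients $\pm c_i$ to
the pairs $(\pm v,A_i)$ shows that
$$
\Delta_v\varphi(A)=\varphi(A)-\varphi(A+vv^\top)
$$
is midpoint p.d.\ on $\PP_n^+(r-\|v\|^2)$. In particular
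$\Delta_v\varphi\geq0$. Adding matrices of rank one successively, we see that
$\varphi$ is nonincreasing for the semidefinite order, hence locally bounded.
A locally bounded midpoint convex function on an open set is continuous. By
(F1), $\varphi=\Lcal\rho$ and $\Delta_v\varphi=\Lcal\rho_v$ for positive
measures $\rho,\rho_v$ on the symmetric matrices. Uniqueness in (F1) gives
$$
\rho=\rho_v+e^{-v^\top Sv}\rho,
$$
so that $v^\top Sv\geq0$ for $\rho$-almost all $S$. Letting $v$ range over a
countable dense subset of the ball, we conclude that $\rho$ is carried by
$\PP_n$. Invariance follows from uniqueness.
\end{proof}

Clouds usually have singular variances, so we also need the values of
$\varphi$ on the boundary of the cone. For spectral functions, a discontinuity
can only occur at the origin.

\begin{proposition}\label{prop:closed}
Let $\varphi$ be a spectral function on $\PP_n(r)$. The kernel $K_\varphi$ is
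p.d.\ on $T_n(r)$ if and only if
$$
\varphi=c\,\mathbf 1_{\{0\}}+\Lcal\rho,
$$
where $c\geq0$ and $\rho$ is a finite invariant positive measure on $\PP_n$.
\end{proposition}
\begin{proof}
Sufficiency follows as above, since $\mathbf 1_{\{0\}}$ is the pointwise limit
of $e^{-s\tr}$ as $s\to\infty$. Conversely, let $\rho$ be given by
Proposition~\ref{prop:open}. The monotonicity argument now applies on all of
$\PP_n(r)$. Thus $0\leq\varphi\leq\varphi(0)$, and the mass of $\rho$ is
$\lim_{\eps\to0}\varphi(\eps I)\leq\varphi(0)$. Hence $\Lcal\rho$ is continuous
on $\PP_n$. It remains to prove that $\varphi(A)=\Lcal\rho(A)$ for $A\neq0$.

We use descending induction on the rank. Let $\rank A=k$ with $1\leq k<n$, and
assume that the equality holds in rank $k+1$. By Proposition~\ref{prop:open} in
dimension $k$, the function $t\mapsto\varphi(tA)$ is analytic for
$0<t<r/\tr A$, and so is $t\mapsto\Lcal\rho(tA)$. We may therefore assume that
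$2\tr A<r$.

Write $A=B+\lambda uu^\top$, where $\lambda>0$, $\|u\|=1$, $Bu=0$ and
$B\in\PP_n$ has rank $k-1$. Choose a plane in $\ker B$ which contains $u$, with
orthogonal projector $P$, and pairwise nonparallel unit vectors
$u_1,\dots,u_N$ in this plane. For small $\eps>0$ put
$$
C=B+2\lambda uu^\top,\qquad C_0=C+\eps P,\qquad
C_i=B+2\lambda u_iu_i^\top\quad(1\leq i\leq N).
$$
Since $\varphi$ is midpoint p.d., there are vectors $\xi_D$ in a Hilbert space
with $\langle\xi_D,\xi_{D'}\rangle=\varphi(\frac{D+D'}2)$. Let
$\zeta=\frac1N\sum_{i=1}^N\xi_{C_i}-\xi_{C_0}$. Every matrix $(C_i+C_j)/2$ has
rank $k+1$, except when $i=j\geq1$, in which case it is conjugate to $C$.
Moreover $(B+C_i)/2$ is conjugate to $A$ for $i\geq1$, and
$(B+C_0)/2=A+\eps P/2$ has rank $k+1$. As $\eps\to0$ and $u_i\to u$, we obtain
$$
\|\zeta\|^2\to\frac{\varphi(C)-\Lcal\rho(C)}N,\qquad
\langle\xi_B,\zeta\rangle\to\varphi(A)-\Lcal\rho(A).
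$$
The Cauchy--Schwarz inequality gives
$(\varphi(A)-\Lcal\rho(A))^2\leq\varphi(0)^2/N$, and $N$ is arbitrary.
\end{proof}

\section{Functions Invariant to Null Eigenvalues}\label{sec:null}
Let $\Omega$ be the set of sequences $\omega=(\tau,\alpha_1,\alpha_2,\dots)$
such that $\alpha_1\geq\alpha_2\geq\dots\geq0$ and
$\sum_k\alpha_k\leq\tau<\infty$, with the topology of coordinatewise
convergence. Put $\gamma=\frac12(\tau-\sum_k\alpha_k)$ and
$$
f_\omega(x)=e^{-\gamma x}\prod_k(1+\alpha_kx)^{-1/2},\qquad
\Psi_\omega(A)=\det f_\omega(A).
$$
These are the functions~\eqref{eq:intro}. The sets $\{\tau\leq M\}$ are
compact, so adding one point $\infty$, approached as $\tau\to\infty$, gives a
compact metrizable space $\Obar$. We set $\Psi_\infty=\mathbf 1_{\{0\}}$ and,
for a finite positive measure $\nu$ on $\Obar$,
$$
\varphi_\nu(A)=\int_{\Obar}\Psi_\omega(A)\,d\nu(\omega).
$$
We record the elementary bounds
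\begin{equation}\label{eq:bounds}
e^{-\tau\tr A/2}\leq\Psi_\omega(A)\leq(1+\tau\tr A)^{-1/2}
\end{equation}
and the identity
\begin{equation}\label{eq:poles}
-\frac{f_\omega'(x)}{f_\omega(x)}=\gamma+\frac12\sum_k\frac{\alpha_k}{1+\alpha_kx}.
\end{equation}
The right-hand side of~\eqref{eq:poles} is meromorphic in the complex plane,
and for $a>0$ its residue at $-1/a$ is half the number of $\alpha_k$ equal to
$a$. Thus $f_\omega$ determines $\omega$.

\begin{lemma}\label{lem:omega}
For each $A$, the map $\omega\mapsto\Psi_\omega(A)$ is continuous on $\Obar$.
Each $\varphi_\nu$ is dimension-free, and for any $r>0$ its values on
$\{\tr A<r\}$ determine $\nu$.
\end{lemma}
\begin{proof}
We have
$2\log f_\omega(x)=-\tau x+\sum_k[\alpha_kx-\log(1+\alpha_kx)]$. Since
$\alpha_k\leq\tau/k$, the $k$th term lies in $[0,\tau^2x^2/(2k^2)]$. This gives
continuity on $\Omega$, and~\eqref{eq:bounds} gives continuity at $\infty$.

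If $g$ is a standard Gaussian vector, then
$\det(I+\alpha A)^{-1/2}=\EE\,e^{-\alpha g^\top Ag/2}$. This function and
$e^{-\gamma\tr A}$ are dimension-free by Proposition~\ref{prop:closed}. The
property is preserved by products, pointwise limits and mixtures.

By Proposition~\ref{prop:closed} again, $t\mapsto\varphi_\nu(tA)$ is analytic
on $(0,\infty)$, so the values on $\{\tr A<r\}$ determine $\varphi_\nu$. The
functions $\omega\mapsto\Psi_\omega(A)$ separate points and include the
constant $1$. They are closed under products, since
$\Psi_\omega(A)\Psi_\omega(B)=\Psi_\omega(A\oplus B)$. By the
Stone--Weierstrass theorem their integrals determine $\nu$.
\end{proof}

\subsection{The case of a large dimension}
The next result compares the functions valid in dimension $n$ with the
mixtures $\varphi_\nu$. The error depends neither on the rank nor on the size
of the argument.

\begin{theorem}\label{thm:rate}
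Let $\varphi$ be a spectral function on $\PP_n(r)$ such that $K_\varphi$ is
p.d.\ on $T_n(r)$. There is a positive measure $\nu$ on $\Obar$, of mass
$\varphi(0)$, such that
$$
0\leq\varphi_\nu(A)-\varphi(A)\leq\frac{2}{en}\,\varphi(0)
\qquad\text{for all }A\in\PP_n(r).
$$
The order is optimal: for $r=\infty$ there are such functions, with
$\varphi(0)=1$, whose uniform distance to every $\varphi_\nu$ is at least
$\frac1{108n}-O(n^{-2})$.
\end{theorem}
\begin{proof}
Write $\varphi=c\mathbf 1_{\{0\}}+\Lcal\rho$ as in
Proposition~\ref{prop:closed}. If $S\in\PP_n$ has eigenvalues
$s_1\geq\dots\geq s_n$, define $\omega(S)$ by $\gamma=0$, $\alpha_k=2s_k/n$ for
$k\leq n$ and $\alpha_k=0$ for $k>n$. Let $\nu$ be the sum of $c\delta_\infty$
and of the image of $\rho$ under $S\mapsto\omega(S)$.

Let $G$ be an $n\times n$ matrix of independent standard Gaussian variables.
Diagonalizing $S$ gives
$\Psi_{\omega(S)}(A)=\EE\,e^{-\langle S,GAG^\top\rangle/n}$. The matrices
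$GAG^\top$ and $A^{1/2}G^\top GA^{1/2}$ have the same eigenvalues, and
$\Lcal\rho$ is spectral on $\PP_n$. Therefore
\begin{align*}
\int\Psi_{\omega(S)}(A)\,d\rho(S)
&=\EE\,\Lcal\rho\bigl(\tfrac1nA^{1/2}G^\top GA^{1/2}\bigr)\\
&=\int\det\bigl(I+\tfrac2nA^{1/2}SA^{1/2}\bigr)^{-n/2}d\rho(S).
\end{align*}
With $t=\langle S,A\rangle$, the last integrand lies between $e^{-t}$ and
$(1+2t/n)^{-n/2}$. The difference of these two bounds vanishes at $0$ and at
infinity. At its maximum we have $(1+2t/n)^{-n/2-1}=e^{-t}$, so it equals
$2te^{-t}/n\leq2/(en)$. This proves the first assertion.

For the second, take $\varphi(A)=\EE\,e^{-nu^\top Au}$ with $u$ uniform on the
unit sphere of $\RR^n$, $n\geq2$. Let $A_k=\frac14I_k\oplus0$ for $k=1,2$. The
$j$th moment of $u_1^2+\dots+u_k^2$ is $(k/2)_j/(n/2)_j$, in terms of rising
factorials. Hence
$$
\varphi(A_k)=\sum_{j\geq0}\frac{(k/2)_j}{j!}\Bigl(-\frac12\Bigr)^j
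\prod_{i=0}^{j-1}\Bigl(1+\frac{2i}n\Bigr)^{-1}.
$$
The product lies between $1-x$ and $1-x+x^2$, where $x=j(j-1)/n$. Summing the
binomial series gives
$$
\varphi(A_k)=\Bigl(\frac23\Bigr)^{k/2}\Bigl(1-\frac{k(k+2)}{36n}\Bigr)+O(n^{-2}).
$$
Put $\theta=\varphi(A_1)\in[0,1]$ and
$J(h)=h(A_2)-2\theta h(A_1)+\theta^2h(0)$. Then
$J(\varphi)=-\frac1{27n}+O(n^{-2})$, whereas
$J(\varphi_\nu)=\int(\Psi_\omega(A_1)-\theta)^2d\nu\geq0$ for every $\nu$. We
conclude since $|J(h)|\leq4\sup|h|$.
\end{proof}

\subsection{The case of all dimensions}
We can now answer the question of~\cite{Cut09}.

\begin{theorem}\label{thm:main}
Let $0<r\leq\infty$, and let $\varphi$ be any Gram function defined on
$\{\tr A<r\}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\varphi$ is p.d.\ over every kernel $\kappa$ such that
$\kappa(x,x)<r$ for all $x$.
\item[(b)] There are $c\geq0$ and a finite positive measure $\nu$ on $\Omega$
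such that
$$
\varphi(A)=c\,\mathbf 1_{\{0\}}(A)+
\int_\Omega e^{-\gamma\tr A}\prod_k\det(I+\alpha_kA)^{-1/2}\,d\nu(\omega).
$$
\end{itemize}
The pair $(c,\nu)$ is unique, and $\varphi$ is continuous if and only if $c=0$.
In particular, a function satisfying (a) has a unique dimension-free extension.
\end{theorem}
\begin{proof}
Condition (b) says that $\varphi=\varphi_{\nu+c\delta_\infty}$. By
Lemma~\ref{lem:omega} it implies (a), and the pair is unique. The statement on
continuity follows from dominated convergence.

Assume (a). By Lemma~\ref{lem:moments}, Theorem~\ref{thm:rate} applies in every
dimension $n$. It yields measures $\nu_n$ of mass $\varphi(0)$ on $\Obar$.
Padding a given matrix $A$ with zeros shows that
$\varphi_{\nu_n}(A)\to\varphi(A)$. A subsequence of $(\nu_n)$ converges weakly
to a measure $\bar\nu$ on the compact space $\Obar$. Since
$\omega\mapsto\Psi_\omega(A)$ is continuous, $\varphi=\varphi_{\bar\nu}$.
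\end{proof}

The n.d.\ half of the question is answered by a L\'evy--Khintchine formula. A
formula of this kind, for continuous invariant functions on the additive group
of infinite Hermitian matrices, is due to Bouali~\cite{Bou08}. Below, $0$ is
the point of $\Omega$ at which $\tau=0$, and $\tau=\infty$ at the point
$\infty$.

\begin{corollary}\label{cor:nd}
A Gram function $\varphi$ on $\{\tr A<r\}$ is n.d.\ over every $\kappa$ with
$\kappa(x,x)<r$ for all $x$ if and only if
$$
\varphi(A)=\varphi(0)+b\tr A+
\int_{\Obar\setminus\{0\}}\bigl(1-\Psi_\omega(A)\bigr)\,d\Lambda(\omega),
$$
where $b\geq0$ and $\Lambda$ is a positive measure with
$\int\min(1,\tau)\,d\Lambda<\infty$. The pair $(b,\Lambda)$ is unique.
\end{corollary}
\begin{proof}
Constants, the trace and the functions $1-\Psi_\omega$ are n.d.\ over every
$\kappa$, which gives sufficiency. For the converse we may assume
$\varphi(0)=0$. By~\eqref{eq:bounds}, the function
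$$
H_A(\omega)=\frac{1-\Psi_\omega(A)}{\min(1,\tau)},\qquad H_A(0)=\tfrac12\tr A,
$$
is continuous on $\Obar$, and it is strictly positive if $A\neq0$. By (F4) and
Theorem~\ref{thm:main}, $e^{-s\varphi}=\varphi_{\nu_s}$ for a probability
measure $\nu_s$. With $\pi_s=s^{-1}\min(1,\tau)\,\nu_s$ we have
$$
\frac{1-e^{-s\varphi(A)}}s=\int H_A\,d\pi_s .
$$
Fixing one $A\neq0$ shows that the masses of $\pi_s$ are bounded as $s\to0$. A
weak limit point $\pi$ satisfies $\varphi(A)=\int H_A\,d\pi$ for all $A$. This
is the formula, with $b=\pi(\{0\})/2$ and $\Lambda=\pi/\min(1,\tau)$ away from
$0$. Finally, for fixed $B$ with $0<\tr B<r$ and for $\tr A<r-\tr B$,
$$
\varphi(A\oplus B)-\varphi(A)=\int\Psi_\omega(A)H_B(\omega)\,d\pi(\omega).
$$
By Lemma~\ref{lem:omega} this determines $H_B\pi$, hence $\pi$.
\end{proof}

\section{Testing a Single Kernel on the Plane}\label{sec:plane}
We now fix the kernel $\kappa$. Call a finite family of vectors
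$v_1,\dots,v_N$ \emph{admissible} for a Gram function $\varphi$ if
$$
t\mapsto\varphi\Bigl(\sum_it_iv_iv_i^\top\Bigr)
$$
is midpoint p.d.\ on $[0,\infty)^N$. A set is admissible if all its finite
families are. Admissibility depends only on the Gram matrix of the family, and
it is preserved when vectors are deleted, repeated or rescaled. If $\varphi$ is
continuous, it is also preserved under limits of Gram matrices.

\subsection{The case $\varphi=\det f$}
In the next two lemmas, $f$ is the Laplace transform of a probability measure
on $[0,\infty)$, and $\varphi(A)=\det f(A)$. This is a continuous Gram function
with values in $(0,1]$. The first lemma extends to such functions the
contraction used for powers of polynomials in~\cite[Section 3]{SS14}.

\begin{lemma}\label{lem:project}
Let $V$ be admissible for $\det f$, and let $Q$ be the orthogonal projector
whose kernel is spanned by finitely many given vectors of $V$. Then $QV$ is
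admissible for $\det f$.
\end{lemma}
\begin{proof}
By iteration and rescaling we may assume that $\ker Q$ is spanned by a unit
vector $u\in V$. The function $f$ is positive, nonincreasing and log-convex.
Hence $(\log f)'$ has a finite limit $-a$ at infinity, and
$f(M+h)/f(M)\to e^{-ah}$ as $M\to\infty$, locally uniformly in $h$.

Let $A_t=\sum t_iv_iv_i^\top$ with $v_i\in V$, acting on the span of $u$ and
the $v_i$. As $M\to\infty$, the largest eigenvalue of $Muu^\top+A_t$ is
$M+u^\top A_tu+o(1)$, and the others converge to those of $QA_tQ$ on $u^\perp$.
Thus
$$
\frac{\varphi(Muu^\top+A_t)}{f(M)}\to e^{-a\,u^\top A_tu}\,\varphi(QA_tQ).
$$
The left-hand side is midpoint p.d.\ in $t$, hence so is the limit.
Multiplication by the exponential of a linear function of $t$ preserves this
property, so $\varphi(QA_tQ)$ is midpoint p.d.
\end{proof}

The second lemma is the central step. We project away the features of the
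intersection points of $n$ lines and shrink the configuration to a point. The
limiting vectors lie in an $n$-dimensional space, and their outer products span
\emph{all} symmetric matrices on that space. The nodes are the interpolation
lattices of Chung and Yao~\cite{CY77}, and limits of this kind are known as
flat limits~\cite{BU21}. The passage from a subcone to the whole cone has a
counterpart for powers of the determinant in~\cite[Theorem 1.3]{SS14}.

\begin{lemma}\label{lem:lines}
Let $w$ be a $C^\infty$ map from a neighborhood of $0\in\RR^2$ to a Hilbert
space. Assume that $w(0)=0$ and that the Taylor coefficients
$w_\beta=\partial^\beta w(0)/\beta!$, $|\beta|\geq1$, are linearly independent.
If the range of $w$ is admissible for $\det f$, then $f=f_\omega$ for some
$\omega\in\Omega$.
\end{lemma}
\begin{proof}
\emph{Step 1: the nodes.} Fix $n\geq3$. Choose lines $\{\ell_a=0\}$,
$1\leq a\leq n$, with $\ell_a$ affine, no two parallel and no three concurrent.
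Let $z_{ab}$, $a<b$, be their intersection points, and arrange that $z_{12}=0$.
The polynomial
$$
L_{ab}=\prod_{c\neq a,b}\frac{\ell_c}{\ell_c(z_{ab})}
$$
equals $1$ at $z_{ab}$ and vanishes at the other nodes. These $\binom n2$
polynomials therefore form a basis of the polynomials of degree at most $n-2$,
and the operator $\Ical p=\sum_{a<b}p(z_{ab})L_{ab}$ is the identity on that
space.

\emph{Step 2: the limit.} For small $\eps>0$, let $E_\eps$ be the span of the
vectors $w(\eps z_{ab})$ and $Q_\eps$ the projector onto $E_\eps^\perp$. Since
$w(0)=0$, we have $\dim E_\eps\leq\binom n2-1$. The polynomial
$W_\eps(x)=\sum_{a<b}L_{ab}(x)w(\eps z_{ab})$ has its coefficients in $E_\eps$.
Taylor's formula gives, coefficient by coefficient,
$$
W_\eps(x)=\sum_{1\leq|\beta|\leq n-2}\eps^{|\beta|}x^\beta w_\beta
+\eps^{n-1}\sum_{|\beta|=n-1}(\Ical x^\beta)\,w_\beta+O(\eps^n).
$$
For $1\leq|\beta|\leq n-2$, the coefficient of $x^\beta$ divided by
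$\eps^{|\beta|}$ thus tends to $w_\beta$. There are $\binom n2-1$ such indices
and the limits are independent, so these vectors form a basis of $E_\eps$ for
small $\eps$. Hence $Q_\eps$ converges in norm to the projector $Q$ onto
$\{w_\beta:1\leq|\beta|\leq n-2\}^\perp$. For each $x\in\RR^2$ it follows that
$$
\frac{Q_\eps w(\eps x)}{\eps^{n-1}}
=\frac{Q_\eps\bigl(w(\eps x)-W_\eps(x)\bigr)}{\eps^{n-1}}
\longrightarrow v(x):=\sum_{|\beta|=n-1}(x^\beta-\Ical x^\beta)\,Qw_\beta .
$$
By Lemma~\ref{lem:project} and continuity, $v(\RR^2)$ is admissible. The $n$
vectors $Qw_\beta$, $|\beta|=n-1$, are independent. We identify their span
isometrically with $\RR^n$.

\emph{Step 3: the matrices $v(x)v(x)^\top$ span the symmetric matrices.} The
$n$ polynomials $x^\beta-\Ical x^\beta$, $|\beta|=n-1$, form a basis of the
polynomials of degree at most $n-1$ that vanish at all nodes. The polynomials
$p_a=\prod_{c\neq a}\ell_c$ belong to this space. They are independent, because
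$p_a$ is the only one that does not vanish identically on the $a$th line.
Therefore $v=\sum_ap_ae_a$ for some basis $(e_a)$ of $\RR^n$.

Suppose that a symmetric matrix $S$ satisfies $v(x)^\top Sv(x)=0$ for all $x$.
With $s_{ab}=e_a^\top Se_b$, this reads $\sum_{a,b}s_{ab}p_ap_b=0$. Restriction
to the $a$th line gives $s_{aa}=0$. For $a<b$, the product $p_ap_b$ is a
nonzero constant multiple of $\ell_1\cdots\ell_nL_{ab}$. Since the $L_{ab}$ are
independent, all $s_{ab}$ vanish, and $S=0$.

\emph{Step 4: extension to the whole cone.} Choose points $x_i$ such that the
matrices $v(x_i)v(x_i)^\top$ form a basis of the symmetric matrices. Their
combinations with positive coefficients form an open convex set
$U\subset\PP_n^+$ on which $\varphi$ is midpoint p.d. By (F1),
$\varphi=\Lcal\rho$ on $U$ for a positive measure $\rho$.

Since $f$ is holomorphic in the right half-plane, $\varphi$ is real analytic on
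$\PP_n^+$. Let $A_0\in U$, $A_1\in\PP_n^+$ and $A_t=A_0+t(A_1-A_0)$. The
function $t\mapsto\Lcal\rho(A_t)$ is the Laplace transform of a positive
measure on $\RR$. Near $0$ it agrees with $\varphi(A_t)$, which is analytic on
a neighborhood of $[0,1]$. By (F2) its interval of convergence extends beyond
$1$, and the two functions agree at $1$. Thus $\varphi=\Lcal\rho$ on $\PP_n^+$.

For $A\in\PP_n^+$, the bound $\Lcal\rho(tA)\leq1$ for all $t>0$ forces
$\langle S,A\rangle\geq0$ for $\rho$-almost all $S$. Using a countable dense
set of matrices $A$, we see that $\rho$ is carried by $\PP_n$. By
Proposition~\ref{prop:open} and continuity, $K_\varphi$ is p.d.\ on
$T_n(\infty)$.

As $n$ is arbitrary, Theorem~\ref{thm:main} gives $\varphi=\varphi_\nu$ for a
probability measure $\nu$ on $\Omega$. The identity
$\varphi(x\oplus x)=\varphi(x)^2$ says that $f_\omega(x)$ has variance zero
under $\nu$, for each $x\geq0$. By continuity in $\omega$, we have $f=f_\omega$
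for any $\omega$ in the support of $\nu$.
\end{proof}

We call a kernel on a subset of $\RR^2$ \emph{nondegenerate} if it has a
feature map which is $C^\infty$ near some interior point, and whose partial
derivatives of positive order at that point are linearly independent. Put
\begin{equation}\label{eq:features}
\Theta(x)=\bigl(x^\beta/\sqrt{\beta!}\bigr)_{\beta\in\NN^2},\qquad
\Gamma(x)=e^{-\|x\|^2/2}\,\Theta(x).
\end{equation}
These are feature maps in $\ell^2(\NN^2)$ for $e^{x^\top y}$ and
$e^{-\|x-y\|^2/2}$. The Taylor coefficient $\Gamma_\beta$ is a nonzero multiple
of the $\beta$th basis vector plus a combination of basis vectors of lower
degree. After a translation and a dilation, this shows that Gaussian kernels of
any width are nondegenerate on any planar set with nonempty interior.

\begin{theorem}\label{thm:smooth}
Let $\kappa$ be a nondegenerate planar kernel, and let $f:[0,\infty)\to\RR$ be
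continuous with $f(0)=1$. The function $A\mapsto\det f(A/\eta)$ is p.d.\ over
$\kappa$ for arbitrarily small $\eta>0$ if and only if $f=f_\omega$ for some
$\omega\in\Omega$. In that case it is dimension-free for all $\eta>0$.
\end{theorem}
\begin{proof}
Sufficiency and the last assertion follow from Lemma~\ref{lem:omega}.
Conversely, place the distinguished point at the origin and let
$w=\Phi-\Phi(0)$. Testing the kernel on $\delta_0$ and $\delta_x$ gives
$|f(\|w(x)\|^2/4\eta)|\leq1$. Since $\|w(x)\|$ takes all sufficiently small
values and $\eta$ can be arbitrarily small, we get $|f|\leq1$.

Given points $x_1,\dots,x_N$ and $t\in[0,\infty)^N$, the measure
$$
\mu_t=\Bigl(1-2\eta\sum_it_i\Bigr)\delta_0+2\eta\sum_it_i\delta_{x_i}
$$
is a cloud for small $\eta$, and
$$
\frac1\eta\,\Sigma\Bigl(\frac{\mu_s+\mu_t}2\Bigr)
=\sum_i(s_i+t_i)\,w(x_i)w(x_i)^\top+O(\eta).
$$
Letting $\eta\to0$ shows that the range of $w$ is admissible for $\det f$. A
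single nonzero vector then shows that $f$ is midpoint p.d. By (F3) and
continuity at $0$, $f$ is the Laplace transform of a probability measure on
$[0,\infty)$. Lemma~\ref{lem:lines} now applies.
\end{proof}

\subsection{The case of a general function $\varphi$}
For the exponential kernel, neither the product form nor the scale parameter is
needed. We reduce to the previous case through the principle that extreme
points are multiplicative, which is familiar for infinite-dimensional
groups~\cite[Theorem 2.1]{OV96}.

\begin{theorem}\label{thm:exp}
A continuous Gram function which is p.d.\ over the kernel
$\kappa(x,y)=e^{x^\top y}$ on $\RR^2$ is dimension-free. It therefore equals
$\varphi_\nu$ for a unique finite positive measure $\nu$ on $\Omega$.
\end{theorem}
\begin{proof}
Let $\varphi$ be such a function. With the notation~\eqref{eq:features}, let
$V$ be the union of $\Gamma(\RR^2)$ and of an infinite orthonormal sequence
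$(e_j)$ orthogonal to it, in a larger Hilbert space.

\emph{Step 1: $V$ is admissible and $0\leq\varphi\leq\varphi(0)$.} We claim
that, for distinct $v_1,\dots,v_N\in V$, the kernel
\begin{equation}\label{eq:limit}
\bigl((y,s),(y',t)\bigr)\mapsto
\varphi\Bigl(\Bigl[\sum_i(s_i+t_i)v_iv_i^\top\Bigr]\oplus
\tfrac14\|\Theta(y)-\Theta(y')\|^2\Bigr)
\end{equation}
is p.d.\ on $\RR^2\times[0,\infty)^N$. Suppose first that $v_i=\Gamma(x_i)$ for
all $i$. For $z\in\RR^2$ of large norm, consider the clouds
$$
\mu_{y,t}=\Bigl(1-\sum_i\eps_i\Bigr)\delta_y+\sum_i\eps_i\delta_{x_i+z},
\qquad\eps_i=2t_ie^{-\|x_i+z\|^2}.
$$
As $\|z\|\to\infty$, we have $\eps_i\to0$ and
$$
\sqrt{\eps_i}\,\bigl(\Theta(x_i+z)-\Theta(y)\bigr)
=\sqrt{2t_i}\,\Gamma(x_i+z)+o(1).
$$
So $\mu_{y,t}$ has mean $\Theta(y)+o(1)$ and variance
$2\sum_it_i\Gamma(x_i+z)\Gamma(x_i+z)^\top+o(1)$, with errors measured in norm.
The vectors $\Gamma(x_i+z)$ have the same Gram matrix as the $v_i$, and their
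inner products with any fixed $\Theta(y)$ tend to zero. The variance of
$(\mu_{y,s}+\mu_{y',t})/2$ has rank at most $N+1$. By the formula used
in~\eqref{eq:K}, its $N+1$ largest eigenvalues converge to those of the
argument in~\eqref{eq:limit}. The claim follows in this case by continuity of
$\varphi$. For a general family, replace each $e_j$ by the feature $\Gamma$ of
a point whose distance to all the other points tends to infinity; the Gram
matrices then converge.

Taking $y=y'$ in~\eqref{eq:limit} shows that $V$ is admissible. Now take
$v_i=e_i$ and two pairs $(y,t),(y',t)$. Since $\|\Theta(y)-\Theta(y')\|$ takes
all nonnegative values, we get $|\varphi(A\oplus\lambda)|\leq\varphi(A)$ for
all $A$ and all $\lambda\geq0$. Hence $0\leq\varphi\leq\varphi(0)$, and we may
assume that $\varphi(0)=1$.

\emph{Step 2: extreme points are multiplicative.} Let $\Ccal$ be the set of all
Gram functions $\chi$, continuous or not, which take values in $[0,1]$, satisfy
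$\chi(0)=1$, and for which $V$ is admissible. It is convex, it is compact for
pointwise convergence, and it contains $\varphi$. For $\chi\in\Ccal$ and
$\lambda>0$ put
$$
\chi_1(A)=\chi(A\oplus\lambda),\qquad\chi_2=\chi-\chi_1 .
$$
Any finite family in $V$ can be enlarged by a vector $e_j$ orthogonal to it.
Applying (F3) to the enlarged family, with a shift by $\lambda$ in the new
variable, shows that $V$ is admissible for $\chi_1$ and $\chi_2$. Applying (F3)
to the families $e_1,\dots,e_N$ gives $0\leq\chi_i\leq\chi_i(0)$. Each $\chi_i$
is thus a nonnegative multiple of an element of $\Ccal$. If $\chi$ is extreme,
it follows that $\chi_1=\chi_1(0)\chi$, that is,
$$
\chi(A\oplus\lambda)=\chi(A)\chi(\lambda).
$$

\emph{Step 3: identification of the extreme points.} Let $\chi$ be extreme. By
(F3), $\chi(\lambda)=qf(\lambda)$ for $\lambda>0$, where $0\leq q\leq1$ and $f$
is the Laplace transform of a probability measure on $[0,\infty)$. Hence
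$\chi(A)=q^{\rank A}\det f(A)$ for $A\neq0$. Suppose that $q>0$. The features
$\Gamma(x_1),\dots,\Gamma(x_N)$ of distinct points are linearly independent, so
$\chi=q^N\det f$ at $\sum t_i\Gamma(x_i)\Gamma(x_i)^\top$ when all $t_i>0$. By
continuity of $f$, the set $\Gamma(\RR^2)$ is admissible for $\det f$.

Let $Q$ be the projector onto $\Gamma(0)^\perp$, which deletes the coordinate
$\beta=0$. By Lemma~\ref{lem:project}, the range of $w=Q\Gamma$ is admissible
for $\det f$. We have $w(0)=0$, and the $w_\beta$, $|\beta|\geq1$, are
independent by the triangular structure noted after~\eqref{eq:features}.
Lemma~\ref{lem:lines} gives $f=f_\omega$.

\emph{Step 4: conclusion.} On $\PP_n^+$, every extreme point $\chi$ of $\Ccal$
is thus either zero or of the form $q^n\Psi_\omega$. In both cases $K_\chi$ is
p.d.\ on $\RR^n\times\PP_n^+$. This property passes to convex combinations and
to pointwise limits. By the Krein--Milman theorem it holds for $\varphi$. Since
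$\varphi$ is continuous, $K_\varphi$ is p.d.\ on $T_n(\infty)$ for every $n$,
and Theorem~\ref{thm:main} applies.
\end{proof}

Continuity cannot be dropped here, in contrast with Theorem~\ref{thm:main}.
Take $\varphi(A)=q^{\rank A}$ with $0<q<1$. Over the exponential kernel, it
assigns the value $q^{\#(X\cup X')-1}$ to clouds with supports $X$ and $X'$.
This kernel is p.d., because $q^{\#(X\cup X')}$ is the probability that both
$X$ and $X'$ lie in a random set which contains each point independently with
probability $q$. But $\varphi$ is discontinuous at the matrices of rank one in
$\PP_2$, so it is not dimension-free. We do not know whether the plane can be
replaced by the line in Theorems~\ref{thm:smooth} and~\ref{thm:exp}.

\section{Explicit Formulas for Clouds of Points}\label{sec:explicit}
Let the mixture of two clouds have points $x_1,\dots,x_d$ and weight vector
$a$. With $\mathcal K=[\kappa(x_i,x_j)]$, $\Delta=\diag(a)$ and $\mathbf 1$ the
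vector of ones, its variance has the same positive eigenvalues as
$$
\Gram=\Delta^{1/2}(I-\mathbf 1a^\top)\,\mathcal K\,(I-a\mathbf 1^\top)\Delta^{1/2}.
$$
By the uniqueness in Theorem~\ref{thm:main}, the functions $\Psi_\omega$
generate the extreme rays of the cone of dimension-free functions. The three
kernels compared in~\cite[Section 5]{Cut09} are all of this type. This is clear
for $e^{-\tr\Gram/t}$ and $\det(I+\Gram/\eta)^{-1/2}$. The third is built from
$\psi_M=\sum_k(-1)^kc_k$, where $c_0=1$, $kc_k=\sum_{j<k}d_{k-j}c_j$ and
$d_k=\frac12\tr A^k$. This recursion means that
$$
\sum_kc_kz^k=\exp\sum_{k\geq1}\frac{d_kz^k}k=\det(I-zA)^{-1/2},
$$
so $\psi_M=\det(I+A)^{-1/2}$ when the eigenvalues of $A$ are less than $1$.
Infinite sequences $\alpha$ give further extreme kernels in closed form. For
instance, $\alpha_k=(\pi k)^{-2}$ and $\alpha_k=(\pi(k-\frac12))^{-2}$, with
$\gamma=0$, give
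$$
\det\Bigl(\frac{\sinh\Gram^{1/2}}{\Gram^{1/2}}\Bigr)^{-1/2}
\qquad\text{and}\qquad
\det\bigl(\cosh\Gram^{1/2}\bigr)^{-1/2}.
$$

In the other direction, two natural variations of the known kernels already
fail for clouds of pixels.

\begin{corollary}
Let $\kappa$ be a Gaussian kernel of any fixed width on $[0,1]^2$.
\begin{itemize}
\item[(a)] The kernel $\det(I+\Gram/\eta)^{-p}$ is p.d.\ for all $\eta>0$ if
$2p$ is a nonnegative integer. For any other real $p$, it fails to be p.d.\ for
all sufficiently small $\eta$.
\item[(b)] Let $g:[0,\infty)\to\RR$ be continuous with $g(0)=0$. The kernel
$\tr g(\Gram/\eta)$ is n.d.\ for arbitrarily small $\eta$ if and only if
$g(x)=bx$ with $b\geq0$. In particular, for $p>0$ the kernel $\tr\Gram^p$ is
n.d.\ only when $p=1$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:smooth} to $f(x)=(1+x)^{-p}$. The residue of
$-f'/f$ at $-1$ is $p$. By~\eqref{eq:poles}, $f$ is of the form $f_\omega$
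exactly when $2p$ is a nonnegative integer.

In (b), sufficiency is contained in Corollary~\ref{cor:nd}. Conversely, (F4)
and Theorem~\ref{thm:smooth} show that $e^{-sg}$ is of the form $f_\omega$ for
every $s>0$. By~\eqref{eq:poles}, $g'$ extends meromorphically with simple
poles, and twice each residue of $sg'$ is an integer for every $s>0$. Hence
$g'$ has no poles. All $\alpha_k$ therefore vanish, and $g'$ is a nonnegative
constant. The last statement follows by homogeneity.
\end{proof}

\end{document}
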